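\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}[2]{\mathcal{D}_{\mathrm{KL}}\left(#1\,\middle\|\,#2\right)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\regret}{\mathrm{regret}}

\title{Online $k$-Means in Hilbert Space:\\ Optimal Regret via Chained Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the dimension-free minimax regret of online $k$-means clustering. For arbitrary sequences of $T$ points in
the unit ball of a Hilbert space, we construct a learner that plays $k$ centers per round and has regret
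$O(\sqrt{Tk\log(2k)})$, with no dependence on the dimension and no logarithm of $T$. For $k\ge3$, in high dimension and
for large $T$, this matches a recent lower bound for independent data. The rate is out of reach of uniform convergence
arguments, since we show that the sequential Rademacher complexity of the $k$-means loss is at least of order
$\sqrt{Tk\log(T/k)}$. Our learner aggregates gradient descent procedures that receive occasional advice, using a
hierarchy of cheaper procedures that predict their losses. The same guarantee holds for the minimum of $k$ regularized
linear predictors under any convex Lipschitz loss.
\end{abstract}

\noindent\textbf{Keywords:} online learning, clustering, vector quantization, minimax regret, chaining

\section{Introduction}
We consider the problem of clustering a stream of points in the unit ball $B$ of a real Hilbert space $\Hs$. The
\emph{distortion} of a tuple of centers $W=(w_1,\dots,w_k)$ at a point $x$ is
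\[
 \ell(W,x)=\min_{j\le k}\norm{x-w_j}^2 .
\]
In round $t=1,\dots,T$, a learner commits to a distribution $P_t$ over $k$-tuples of centers, and then observes a point
$x_t\in B$. Nothing is assumed about the origin of the points. The learner is compared with the best clustering of the
whole stream through the \emph{regret}
\[
 \regret_T=\sum_{t=1}^T\E_{W\sim P_t}\ell(W,x_t)-\min_{W}\sum_{t=1}^T\ell(W,x_t).
\]
The smallest regret that can be guaranteed for all sequences is the \emph{minimax regret} $V_T(k,\Hs)$. We are
interested in bounds that do not depend on the dimension of $\Hs$, as is necessary for kernel $k$-means.

Sequential algorithms for $k$-means date back to MacQueen \cite{Mac67}, and regret bounds for online clustering have been
studied in \cite{CM12,LGL18,CGKR21}. For the game above, Cohen-Addad, Guedj, Kanade and Rom \cite{CGKR21} obtain regret
$\widetilde O(\sqrt T)$ by running exponential weights on a grid, at a cost that is polynomial in the dimension. The
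dimension can be removed with the general theory of Rakhlin, Sridharan and Tewari \cite{RST15}: covering each center
separately and applying their entropy integral gives a bound of order $\sqrt{kT}\log^{3/2}T$. To our knowledge, the
correct dimension-free order of $V_T(k,\Hs)$ has remained open.

The corresponding question for $n$ independent observations has a long history. Bartlett, Linder and Lugosi \cite{BLL98}
proved that the excess distortion is at least of order $\sqrt{k/n}$ in high dimension, and Biau, Devroye and Lugosi
\cite{BDL08} gave a dimension-free upper bound of order $k/\sqrt n$. The dependence on $k$ was improved at the price of
logarithms of $n$ in \cite{FMN16,AC21}. Cohen-Addad, Lattanzi and Schwiegelshohn \cite{CLS25} then achieved
$\sqrt{k\log k/n}$, and a matching lower bound has recently been proved in \cite{Opt26}. It is natural to ask whether
this rate survives when the points are chosen by an adversary.

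There is a good reason to doubt it. The usual route from statistical to online guarantees replaces the Rademacher
complexity by its sequential version, and for the $k$-means loss the sequential version is of strictly larger order in
$T$. We show in Section~\ref{sec:uniform} that it is at least of order $\sqrt{T\log T}$ already for two centers.

Our main result is that the regret nevertheless satisfies $V_T(k,\Hs)=O(\sqrt{Tk\log(2k)})$ for all $k$, $T$ and $\Hs$.
Combined with \cite{Opt26}, this identifies the minimax regret up to an absolute constant for $k\ge 3$, once the dimension
and the horizon are large enough. The proof avoids comparing the learner with fixed centers. Instead, we compare it with
an \emph{expert} that is told the optimal cluster of a few randomly chosen points and moves the corresponding center
towards them. Such moving centers are nearly as good as the optimal ones, and they are easier to describe. A second
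procedure, which we call a \emph{tracker}, can follow them in norm from a much smaller sample, and then needs few
corrections to predict their losses to accuracy $\sigma$. It uses $O(k\log(2k)\,\sigma^{-3/2})$ bits of advice, whereas
the standard argument for an arbitrary center needs order $\sigma^{-2}$ bits. This saving makes the sum over scales
converge. Centers that have received few points cannot be followed in this way, but their effect on the points of other
clusters is always to reduce the expert's loss, and this reduction pays for the prediction error that they cause.

Several ingredients have well-known origins. Approximating a cluster mean by a small sample is due to Inaba, Katoh and
Imai \cite{IKI94}, and the analysis of our expert is that of gradient descent on strongly convex losses \cite{HAK07}.
Perceptron updates were used to construct covers by Zhang \cite{Zha02}, and experts indexed by the updates of a
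mistake-driven algorithm appear in \cite{BPS09}. Hierarchical aggregation is the basis of algorithmic chaining
\cite{GG15,CGGG17}. At each node of our hierarchy we run exponential weights with a second-order correction
\cite{CMS07}, in the form analyzed by Lugosi and Neu \cite[Appendix~A.2]{LN23}. Our contribution is the construction of
the trackers, together with the treatment of small clusters.

Section~\ref{sec:main} states and proves the regret bound in a slightly more general setting.
Section~\ref{sec:applications} derives its consequences for $k$-means, for dependent data, and for mixtures of linear
predictors. Section~\ref{sec:uniform} contains the lower bound on uniform convergence, and Section~\ref{sec:conclusion}
lists some open questions. Two auxiliary proofs are given in the appendices.

\medskip\noindent\textbf{Notation.}
We write $[k]=\{1,\dots,k\}$, and $\KL{Q}{P}$ for the relative entropy. Logarithms are natural unless a base is
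indicated. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences, and
$a\lesssim a'$ means $a\le Ca'$.

\section{Online Clustering with Advice}\label{sec:main}
We work with a game in which each round $t=1,\dots,T$ has the following steps:
\begin{enumerate}
 \item the learner chooses a distribution $P_t$ over $\Hs^k$;
 \item the environment reveals a point $x_t\in B$ and a convex, $2$-Lipschitz function $g_t:\real\to\real$, which
 define the loss of a single center as
 \[
  f_t(w)=g_t(\ip{w}{x_t})+\norm{w}^2;
 \]
 \item the learner pays $\E_{W\sim P_t}\min_{j}f_t(w_j)$.
\end{enumerate}
The regret is the learner's total payment minus $\min_W\sum_t\min_jf_t(w_j)$. Online $k$-means is the special case
$g_t(s)=\norm{x_t}^2-2s$.

\begin{theorem}\label{thm:main}
For every Hilbert space $\Hs$ and all $k,T\ge1$, there is a learner such that, for every sequence $(x_t,g_t)_{t\le T}$,
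\[
 \regret_T\le C\sqrt{Tk\log(2k)}.
\]
\end{theorem}

We first make some normalizations. Adding a constant to $g_t$ does not affect the regret, so we suppose that $g_t(0)=0$.
Then $\bar f_t=(f_t+2)/5$ maps $B$ into $[0,1]$. The comparator's loss equals $\sum_tf_t(w_{a_t})$ for some labels
$a_t\in[k]$ and centers $w_j$, where $w_j$ minimizes $\sum_{t:a_t=j}f_t$. The optimality condition gives $w_j\in B$ for
each nonempty cluster, and we take $w_j=0$ otherwise. The labels and the centers are used only in the analysis. We let
$T_j$ be the size of cluster $j$, and define
\[
 b=\lceil\log(4k)\rceil\ge2,\qquad \varepsilon=\sqrt{kb/T},\qquad
 n_{t,j}=b+|\{s<t:a_s=j\}|,\qquad i_t=n_{t,a_t}+1 .
\]
Our goal is to prove that $\regret_T\lesssim\varepsilon T$. Any learner with centers in $B$ has regret at most $5T$, so
we may assume that $\varepsilon\le1/128$. Let $L\ge1$ be the largest integer with $128^L\varepsilon\le1$.

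\subsection{Aggregation at several scales}
The learner is an instance of the following general scheme. Let $\Omega=\Omega_1\times\dots\times\Omega_L$ be a product
of finite sets, each equipped with a prior $\pi_m$ of full support. In round $t$, the scheme chooses a distribution $P_t$
on $\Omega$. It then observes a cost function $c_t:\Omega\to[0,1]$, along with \emph{predictions}
$y_{t,m}:\Omega_m\to[0,1]$ for $1\le m<L$. We set $y_{t,0}=0$.

\begin{lemma}\label{lem:aggregation}
Let $0<\eta_1\le\dots\le\eta_L$ satisfy $\sum_m\eta_m\le1/8$. There is an algorithm with the following property. Let $Q$
be any distribution of $(\omega_1,\dots,\omega_L)\in\Omega$ under which $\omega_1,\dots,\omega_{L-1}$ are conditionally
independent given $\omega_L$, and put
\[
 R_L=\KL{Q_{\omega_L}}{\pi_L},\qquad R_m=\E_Q\KL{Q_{\omega_m|\omega_L}}{\pi_m}\quad(m<L).
\]
Then, for every sequence of costs and predictions,
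\[
 \sum_{t=1}^T\bigl(\E_{P_t}c_t-\E_Qc_t\bigr)\le
 \sum_{m=1}^L\left(\frac{R_m}{\eta_m}+3\eta_m\sum_{t=1}^T\E_Q(c_t-y_{t,m-1})^2\right).
\]
\end{lemma}

The algorithm and the proof are given in Appendix~\ref{app:regret}. Since the bound holds for all $Q$ at once, we may
choose $Q$ with knowledge of the entire sequence and of the labels $a_t$.

In our application, each $\omega_m$ is a string of symbols, and each symbol is either blank or an \emph{instruction}.
Under the prior, the symbols are independent, and each is blank with probability $1-p$ for some $p\le1/2$. Suppose that
another distribution of a single symbol produces an instruction with probability $q$, and gives every instruction at most
$\Gamma$ times its prior probability. Its relative entropy with respect to the prior is then at most
\begin{equation}\label{eq:symbol}
 q\log\Gamma-\log(1-p)\le q\log\Gamma+2p .
\end{equation}
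We bound each $R_m$ by combining \eqref{eq:symbol} with the chain rule.

\subsection{The expert}
For $i>b$, let $r(i)$ be the power of two in the interval $[\sqrt{i/b},2\sqrt{i/b})$, and let $r_*=r(b+T)\le3\sqrt{T/b}$.
A string $\omega_L$ has $T$ symbols, and its instructions are pairs $(j,r)$ with $j\in[k]$ and
$r\in\{1,2,4,\dots,r_*\}$. The string controls $k$ centers, which start at the origin. We denote their positions at the
beginning of round $t$ by $u_{t,1},\dots,u_{t,k}$. If symbol $t$ is $(j,r)$, then at the end of round $t$ center $j$ is
updated as
\[
 u\ \leftarrow\ u+\frac{v_t(u)-u}{r},\qquad\text{where}\quad v_t(u)=-\tfrac12g_t'(\ip{u}{x_t})\,x_t\in B
\]
and $g_t'$ is the right derivative. For $k$-means, $v_t(u)=x_t$. The centers stay in $B$, and for a given string they are
known before round $t$ begins. We define the cost as
\[
 c_t=\min_{j\in[k]}\bar f_t(u_{t,j}).
\]
The prior $\pi_L$ uses $p=\sqrt{k/(bT)}$, and gives the instruction $(j,r)$ probability $pr/(k(2r_*-1))$.

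Under $Q$, the symbols of $\omega_L$ are independent. Symbol $t$ equals $(a_t,r(i_t))$ with probability
$q_t=r(i_t)/i_t\le2/\sqrt{bi_t}<1$, and is blank otherwise. Writing $\alpha_t=1/r(i_t)$ for the step size, we have
\begin{equation}\label{eq:step}
 q_t\alpha_t=1/i_t\qquad\text{and}\qquad\alpha_t\le\sqrt{b/i_t}.
\end{equation}
Let $o_t=\bar f_t(u_{t,a_t})$ be the loss of the center that carries the label $a_t$. Note that $c_t\le o_t$.

\begin{lemma}\label{lem:expert}
We have $\sum_t\E_Qo_t\le\sum_t\bar f_t(w_{a_t})+2\varepsilon T$ and $R_L\lesssim\varepsilon T$.
\end{lemma}
\begin{proof}
Fix a round $t$, and abbreviate $i=i_t$, $w=w_{a_t}$, $u=u_{t,a_t}$, $u'=u_{t+1,a_t}$ and $v=v_t(u)$. Taking the
expectation over symbol $t$ and using \eqref{eq:step},
\begin{align*}
 i\,\E\norm{u'-w}^2&=i\norm{u-w}^2+2\ip{u-w}{v-u}+\alpha_t\norm{v-u}^2\\
 &\le(i-1)\norm{u-w}^2+\norm{v-w}^2-\norm{v-u}^2+4\alpha_t .
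\end{align*}
Convexity of $g_t$ gives $f_t(u)-f_t(w)\le\norm{v-u}^2-\norm{v-w}^2$. We sum over the rounds of cluster $j$, in which $i$
runs from $b+1$ to $b+T_j$. The distances to $w_j$ telescope, leaving
\[
 \sum_{t:a_t=j}\bigl(\E_Qf_t(u_{t,j})-f_t(w_j)\bigr)\le b\norm{w_j}^2+8\sqrt{bT_j}.
\]
The sum over $j$ is at most $kb+8\sqrt{kbT}\le9\varepsilon T$. Dividing by $5$ proves the first claim.

For the second claim, the ratio between the probabilities of the instruction $(a_t,r(i_t))$ under $Q$ and under $\pi_L$
is at most $2kr_*/(pi_t)\le6\sqrt k\,T/i_t$. The logarithm of this bound is
\[
 \log(6k^{3/2})+\log\frac{T}{ki_t}\le2b+4\left(\frac{T}{ki_t}\right)^{1/4}.
\]
By concavity, $\sum_ti_t^{-1/2}\le2\sum_j\sqrt{T_j}\le2\sqrt{kT}$ and
$\sum_ti_t^{-3/4}\le4\sum_jT_j^{1/4}\le4k^{3/4}T^{1/4}$. Hence \eqref{eq:symbol} yields
\[
 R_L\le2pT+\frac2{\sqrt b}\left(4b\sqrt{kT}+16\sqrt{kT}\right)\lesssim\sqrt{kbT}.\qedhere
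\]
\end{proof}

\subsection{The trackers}
Fix a level $m\in\{1,\dots,L-1\}$. We suppress the dependence on $m$ in the parameters
\[
 \sigma=16^{-m},\qquad\beta=8^{-m},\qquad N=\frac{\sigma^2T}{k},\qquad M=\beta N,\qquad
 \rho=\frac1{\beta M}=\frac{128^{2m}k}{T}.
\]
The inequality $128^m\varepsilon\le1$ implies that
\begin{equation}\label{eq:parameters}
 \rho\le1/b,\qquad M\ge b,\qquad\sqrt{b/N}\le\beta .
\end{equation}
The tracker attempts to follow the pairs $U_j=(u_{t,j},\norm{u_{t,j}}^2)$. These lie in the convex set
$\K=B\times[-4,4]\subset\Hs\times\real$, whose squared diameter is at most $68$.

\medskip\noindent\textbf{The procedure.}
The tracker maintains points $Z_j=(z_j,\zeta_j)\in\K$ for $j\in[k]$, initially zero, and a set of \emph{active} indices,
initially empty. A string $\omega_m$ has two symbols per round, and its instructions are triples
$(j,s,s')\in[k]\times\{-1,0,1\}^2$. The prior $\pi_m$ uses $p=k/T$ and is uniform on the $9k$ instructions. In round $t$,
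the tracker does the following.
\begin{enumerate}
 \item \emph{Prediction.} It lets $y_{t,m}$ be the minimum of $(g_t(\ip{z_j}{x_t})+\zeta_j+2)/5$ over the active
 indices, clipped to $[0,1]$. If no index is active, then $y_{t,m}=1$.
 \item \emph{Correction.} If the first symbol is $(j,s,s')$, it makes $j$ active, and replaces $Z_j$ by the projection of
 $Z_j+\sigma(sx_t,s')$ onto $\K$.
 \item \emph{Averaging.} If the second symbol is $(j,s,s')$, it replaces $Z_j$ by $(1-\beta)Z_j+\beta(sx_t,4s')$.
\end{enumerate}
Thus $y_{t,m}$ is determined by $\omega_m$ and by the data of the first $t$ rounds.

\medskip\noindent\textbf{The advice.}
Under $Q$, the string $\omega_m$ is generated round by round, with randomness that is independent of $\omega_L$ and of the
randomness used at the other levels. Call an index $j$ \emph{mature} in round $t$ if $n_{t,j}\ge N$. Call round $t$
\emph{faulty} if, at its beginning, some mature index $j$ is inactive or satisfies
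\[
 |\ip{u_{t,j}-z_j}{x_t}|>\sigma\qquad\text{or}\qquad\bigl|\norm{u_{t,j}}^2-\zeta_j\bigr|>\sigma .
\]
The first symbol is blank unless the round is faulty, in which case it is an instruction with probability $\rho$. This
instruction concerns the smallest offending index $j$. If $j$ is inactive, it is $(j,0,0)$. Otherwise it is a triple
$(j,s,s')$ in which exactly one of $s,s'$ is nonzero and
\begin{equation}\label{eq:violation}
 \ip{U_j-Z_j}{(sx_t,s')}>\sigma .
\end{equation}
We call instructions of the latter kind \emph{repairs}. Since maturity is permanent, every active index is mature.

To define the second symbol, let $j=a_t$, $u=u_{t,j}$ and $v=v_t(u)$, and set
\[
 X_t=\bigl(v,\ \norm{v}^2-(1-\alpha_t)\norm{v-u}^2\bigr)\in\K .
\]
The identity $\norm{(1-\alpha)u+\alpha v}^2=(1-\alpha)\norm u^2+\alpha\norm v^2-\alpha(1-\alpha)\norm{v-u}^2$ shows that
an update of the expert in round $t$ replaces $U_j$ by $U_j+\alpha_t(X_t-U_j)$. If $i_t\le M$, the second symbol is
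blank. If $i_t>M$, it is an instruction $(j,s,s')$ with probability $1/(\beta i_t)\le\rho$, where $s,s'\in\{-1,1\}$ are
random signs with $\E(sx_t,4s')=X_t$. Such signs exist because $v$ is a multiple of $x_t$ with coefficient in $[-1,1]$.

\begin{lemma}\label{lem:tracker}
For every $1\le m<L$, we have $R_m\lesssim64^mkb$ and
\[
 \sum_{t=1}^T\E_Q(c_t-y_{t,m})^2\le2\sum_{t=1}^T\E_Q(o_t-c_t)+\frac{CT}{256^m}.
\]
\end{lemma}
\begin{proof}
The main step is to count the repairs. We will use the estimate
\begin{equation}\label{eq:harmonic}
 H:=\sum_{t:i_t>M}\frac1{i_t}\le\sum_{j=1}^k\left(1+\log\Bigl(1+\frac{b+T_j}{M}\Bigr)\right)
 \le k+k\log\Bigl(1+\frac{2T}{kM}\Bigr)\lesssim km,
\end{equation}
which follows from concavity and from $kM=T/2048^m$. Let $\lambda(n)$ be the result of clipping $(n-M)/(N-M)$ to $[0,1]$.
Then $\lambda(n)\le\min\{1,n/N\}$. Moreover, the identity $(i-M)(1-1/i)=(i-1-M)+M/i$ and the bound $M/(N-M)\le2\beta$ give
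\begin{equation}\label{eq:weight}
 \lambda(i)\left(1-\frac1i\right)\le\lambda(i-1)+\frac{2\beta}{i}\qquad\text{for }i>M .
\end{equation}
Consider the potential
\[
 \Psi=\sum_{j=1}^k\lambda(n_{t,j})\norm{U_j-Z_j}^2 ,
\]
which is nonnegative, and is zero at the start because $M\ge b$. A repair concerns a mature index, whose weight is one.
By \eqref{eq:violation}, the bound $\norm{(sx_t,s')}\le1$, and the fact that projection onto $\K$ does not increase the
distance to $U_j$, each repair decreases $\Psi$ by at least $\sigma^2$. An instruction $(j,0,0)$ leaves $\Psi$ unchanged.

Next, condition on everything up to and including the correction step of round $t$, and put $j=a_t$, $i=i_t$ and
$D=U_j-Z_j$. In the rest of the round, the expert may update, the tracker may average, and the weight of index $j$ changes
from $\lambda(i-1)$ to $\lambda(i)$. If $i\le M$, both weights are zero. If $i>M$, then by \eqref{eq:step} the new
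difference $D'$ has conditional mean
\[
 D+\frac{X_t-U_j}{i}-\frac{X_t-Z_j}{i}=\left(1-\frac1i\right)D .
\]
The two updates are conditionally independent, and their second moments are at most $68\alpha_t/i$ and $68\beta/i$.
Consequently,
\[
 \E\norm{D'}^2\le\left(1-\frac1i\right)\norm D^2+\frac{68(\alpha_t+\beta)}{i},
\]
and \eqref{eq:weight} shows that the expected increase of $\Psi$ is at most $68(3\beta+\lambda(i)\alpha_t)/i$. Within one
cluster, \eqref{eq:step} and \eqref{eq:parameters} give
\[
 \sum_{t:a_t=j}\frac{\lambda(i_t)\alpha_t}{i_t}\le\sqrt b\sum_{i\ge1}\min\Bigl\{1,\frac iN\Bigr\}i^{-3/2}
 \le5\sqrt{b/N}\le5\beta .
\]
It follows that the expected number of repairs is at most $68\beta(3H+5k)/\sigma^2\lesssim km\,32^m$.

There are at most $k$ instructions of the form $(j,0,0)$, and the expected number of averaging instructions is
$H/\beta\lesssim km\,8^m$. The expected total number of instructions is therefore $O(km\,32^m)$. Conditionally on
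$\omega_L$ and on the earlier symbols of $\omega_m$, every instruction has probability at most $\rho$. We may thus apply
\eqref{eq:symbol} with $\Gamma=9k\rho/p=9k\cdot128^{2m}$ to obtain
\[
 R_m\lesssim k+km\,32^m(b+m)\lesssim64^mkb .
\]

It remains to bound the prediction error. Each faulty round produces a correction instruction with conditional probability
$\rho$, so the expected number of faulty rounds is at most
\[
 \frac{Ckm\,32^m}{\rho}=\frac{CTm}{512^m}\le\frac{CT}{256^m}.
\]
The number of rounds in which $a_t$ is not mature is at most $kN=T/256^m$. In rounds of these two kinds we use
$(c_t-y_{t,m})^2\le1$. In every other round, the active indices are exactly the mature ones, and the tracker's estimate
for each of them is within $3\sigma/5$ of $\bar f_t(u_{t,j})$. Since $a_t$ is one of these indices,
$c_t-\sigma\le y_{t,m}\le o_t+\sigma$. As $0\le o_t-c_t\le1$, we conclude that
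$(c_t-y_{t,m})^2\le2(o_t-c_t)+2\sigma^2$, and summing over $t$ finishes the proof.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:main}}
The learner runs the algorithm of Lemma~\ref{lem:aggregation} with $\eta_m=128^m\varepsilon/16$, and plays the centers
$(u_{t,j})_{j\in[k]}$ of a string drawn from $P_t$. By the definition of $L$, we have $\sum_m\eta_m\le1/8$ and
$\eta_L\ge2^{-11}$. The distribution $Q$ constructed above has the required conditional independence. Let
$S=\sum_t\E_Q(o_t-c_t)\ge0$. Lemmas~\ref{lem:aggregation} and~\ref{lem:tracker}, together with $(c_t-y_{t,0})^2\le1$, give
\[
 \sum_{t=1}^T\E_{P_t}c_t\le\sum_{t=1}^T\E_Qo_t-\Bigl(1-6\sum_{m=2}^L\eta_m\Bigr)S+3\eta_1T+\frac{R_L}{\eta_L}
 +C\sum_{m=1}^{L-1}\left(\frac{64^mkb}{\eta_m}+\frac{\eta_{m+1}T}{256^m}\right).
\]
The term containing $S$ is nonpositive. Since $kb/\varepsilon=\varepsilon T$, the $m$-th term of the last sum equals
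$24\cdot2^{-m}\varepsilon T$. Applying Lemma~\ref{lem:expert}, we find that the right-hand side is at most
$\sum_t\bar f_t(w_{a_t})+C\varepsilon T$. Multiplying by $5$ proves the theorem.\qed

\medskip
We add a few comments on the argument and its scope.

\medskip\noindent\textbf{Where the logarithms go.}
A covering argument pays for $\log T$ in two places: in naming the rounds at which updates occur, and in summing over
scales. We avoid the first cost by repairing a fault only with probability $\rho$, which makes the price of an instruction
$O(\log k+m)$. We avoid the second by averaging, which leaves the repairs with an expected squared distance of only
$O(m\beta)$ per center to remove.

\medskip\noindent\textbf{Adaptive adversaries and unknown horizons.}
The distribution $P_t$ depends only on the past data, and the bound holds for each sequence. It therefore also holds when
the points depend on the learner's earlier draws, and the realized regret exceeds it by $O(\sqrt{T\log(1/\delta)})$ at
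most, with probability at least $1-\delta$. Restarting at powers of two removes the need to know $T$.

\medskip\noindent\textbf{Computation.}
The learner accesses the points only through inner products, but it maintains exponentially many weights. An efficient
implementation is not to be expected, since efficient online $k$-means with small regret would give an efficient algorithm
for the hard offline problem \cite{CGKR21}.

\section{Applications}\label{sec:applications}

\subsection{The minimax regret of online $k$-means}
We use the following part of \cite[Theorem~1.1]{Opt26}. There is an absolute constant $c>0$ such that, for every $k\ge3$,
every sufficiently large $d$ and every $n\ge n_0(k,d)$, any estimator $\widehat W$ based on $n$ independent observations
satisfies
\begin{equation}\label{eq:statistical}
 \sup_\mu\left(\E\int\ell(\widehat W,x)\,d\mu(x)-\inf_W\int\ell(W,x)\,d\mu(x)\right)\ge c\sqrt{\frac{k\log k}{n}},
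\end{equation}
where $\mu$ ranges over the distributions on the unit ball of $\real^d$.

\begin{corollary}\label{cor:minimax}
For every $k\ge3$ there are $d_0(k)$ and $T_0(k)$ such that, whenever $\dim\Hs\ge d_0(k)$ and $T\ge T_0(k)$,
\[
 c\sqrt{Tk\log k}\le V_T(k,\Hs)\le C\sqrt{Tk\log k}.
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:main}. For the lower bound, fix $d=d_0(k)$ for which \eqref{eq:statistical} holds,
and identify $\real^d$ with a subspace of $\Hs$. Run a learner with regret at most $R$ on $T$ independent points from
$\mu$, draw $\widehat W$ from $\frac1T\sum_tP_t$, and project its centers onto the unit ball of $\real^d$. The projection
does not increase the distortion. Since $P_t$ is independent of the $t$-th point, the expected excess distortion is at most
$R/T$, as in the usual online-to-batch conversion \cite{CCG04}. By Lemma~\ref{lem:derandomize} in
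Appendix~\ref{app:tools}, there is also a deterministic estimator based on $3T+1$ points whose expected excess distortion
is at most $R/T+o(T^{-1/2})$. Comparing with \eqref{eq:statistical} proves the claim.
\end{proof}

\subsection{The training distortion of dependent data}
A regret bound yields a probabilistic inequality once the learner's own loss is controlled by a martingale argument
\cite{RS17,LN23}. In our setting, this bounds the amount by which the empirically optimal quantizer understates the best
achievable distortion, with no assumption on the dependence between the points.

\begin{corollary}\label{cor:dependent}
Suppose that $\Hs$ is separable, and let $Y_1,\dots,Y_T\in B$ be adapted to a filtration $(\F_t)$. With probability at
least $1-\delta$,
\[
 \sum_{t=1}^T\inf_W\E[\ell(W,Y_t)\mid\F_{t-1}]\le\min_W\sum_{t=1}^T\ell(W,Y_t)+C\sqrt{Tk\log(2k)}+\sqrt{8T\log(1/\delta)}.
\]
\end{corollary}
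\begin{proof}
Run the learner of Theorem~\ref{thm:main} and let $\xi_t=\E_{W\sim P_t}\ell(W,Y_t)\in[0,4]$. As $P_t$ is
$\F_{t-1}$-measurable, the $t$-th term on the left is at most $\E[\xi_t\mid\F_{t-1}]$. By the Hoeffding--Azuma inequality,
the sum of these conditional means is at most $\sum_t\xi_t+\sqrt{8T\log(1/\delta)}$ with probability at least $1-\delta$.
Theorem~\ref{thm:main} bounds $\sum_t\xi_t$.
\end{proof}

\subsection{Mixtures of regularized linear predictors}
In clusterwise regression or classification, each example is served by the best of $k$ linear predictors.
Theorem~\ref{thm:main} covers the regularized versions of these problems, for instance with the hinge, logistic or absolute
loss.

\begin{corollary}
Suppose that $f_t(w)=g_t(\ip{w}{x_t})+\gamma\norm w^2$, where $x_t\in B$, $\gamma>0$, and $g_t$ is convex and
$G$-Lipschitz. Then there is a learner whose regret for the losses $\min_jf_t(w_j)$ is at most
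$C(G^2/\gamma)\sqrt{Tk\log(2k)}$.
\end{corollary}
This follows by substituting $w=Gw'/(2\gamma)$ and dividing the losses by $G^2/(4\gamma)$.

\section{The Price of Uniform Convergence}\label{sec:uniform}
Let $\tau_1,\dots,\tau_T$ be independent uniform signs. The sequential Rademacher complexity of the $k$-means loss is
\[
 \mathfrak R_T(k)=\sup\,\E\sup_{W\in B^k}\sum_{t=1}^T\tau_t\,\ell(W,x_t),
\]
where the outer supremum is over all ways of choosing $x_t\in B$ as a function of $\tau_1,\dots,\tau_{t-1}$. The general
upper bound on the minimax regret is $2\mathfrak R_T(k)$ \cite{RST15}. The next result shows that no estimate of this
quantity can give Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:uniform}
If $\Hs$ is infinite-dimensional and $2\le k\le T$, then $\mathfrak R_T(k)\ge c\sqrt{Tk\log(2T/k)}$.
\end{theorem}
\begin{proof}
Let $\kappa=\lfloor k/2\rfloor$, and let $h\ge1$ be the largest integer with $\kappa h2^h\le T$. Take $\kappa$ complete
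binary trees of height $h$, and attach orthonormal vectors to all their leaves. We process the internal nodes in order of
increasing height. At a node of height $s$ whose children carry the vectors $e$ and $e'$, we play $x=(e+e')/\sqrt2$ for
$2^s$ rounds. Let $A$ be the sum of the signs in these rounds. We attach to the node the vector $(e+e')/\sqrt2$ if $A<0$,
and $(e-e')/\sqrt2$ otherwise. This takes $\kappa h2^h$ rounds, and we play $x_t=0$ in the remaining ones.

Let $W$ consist of the vectors $\pm w$ for the $\kappa$ root vectors $w$, with one center repeated if $k$ is odd. If $x$ is
played in the tree with root vector $w$, then $\ell(W,x)=2-2|\ip wx|$, while $\ell(W,0)=1$. The projection of $w$ onto
the span of the leaves below a node of height $s$ is $\pm2^{-(h-s)/2}$ times the vector of that node. Hence
$|\ip wx|=2^{-(h-s)/2}\mathbf 1\{A<0\}$ for the point played there. Khintchine's inequality gives
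$2\,\E\max\{-A,0\}=\E|A|\ge2^{(s-1)/2}$, and so
\[
 \E\sum_{t=1}^T\tau_t\,\ell(W,x_t)\ge\kappa\sum_{s=1}^h2^{h-s}\cdot2^{-(h-s)/2}\cdot2^{(s-1)/2}=\kappa h\,2^{(h-1)/2}.
\]
By the maximality of $h$, we have $\kappa h2^h\ge T/4$ and $h\ge\frac14\log_2(2T/k)$, which proves the claim.
\end{proof}

The same construction shows that Corollary~\ref{cor:dependent} has no uniform version. Let $Y_t=x_t$ if $\tau_t=-1$ and
$Y_t=0$ otherwise, and let $(\F_t)$ be generated by the signs. For any fixed $W$ with centers of unit norm, we have
$\E[\ell(W,Y_t)\mid\F_{t-1}]-\ell(W,Y_t)=\tau_t(\ell(W,x_t)-1)/2$. The expected supremum over $W$ of the sum of these
differences is thus at least of order $\sqrt{Tk\log(2T/k)}$.

\section{Conclusion}\label{sec:conclusion}
We have shown that, in high dimension and over long horizons, adversarial data are no harder than independent data for
$k$-means, up to a constant factor. This holds even though uniform convergence is strictly slower for dependent data.

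Several questions remain. Our upper bound holds for every horizon, whereas the matching lower bound is taken from
\cite{Opt26} and is used only for large $T$. The proof also relies on the quadratic term in the loss, which is what lets
the expert and the trackers approach each other by averaging. We do not know whether the logarithm of $T$ can be removed
for online $k$-median, where this term is absent. Finally, it would be interesting to replace $T$ in
Theorem~\ref{thm:main} by the optimal clustering cost without introducing new logarithmic factors in the leading term.

\appendix

\section{Regret of hierarchical exponential weights}\label{app:regret}
This appendix proves Lemma~\ref{lem:aggregation}. We write $\omega_{\le m}=(\omega_1,\dots,\omega_m)$, and similarly
$\omega_{<m}$. For each round $t$, define functions on $[0,1]$ by $F_{t,0}(s)=s$ and
\[
 F_{t,m}(s)=F_{t,m-1}(s)+\eta_m\bigl(F_{t,m-1}(s)-F_{t,m-1}(y_{t,m-1})\bigr)^2,\qquad m=1,\dots,L.
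\]
The function $F_{t,m}$ depends on $\omega$ only through $\omega_{<m}$. Its Lipschitz constant $\Lambda_m$ satisfies
$\Lambda_m\le\Lambda_{m-1}(1+2\eta_m\Lambda_{m-1})$, so that by induction $\Lambda_m\le\exp(2\sqrt3/8)\le\sqrt3$. The
corrected costs $h_{t,m}=F_{t,m}(c_t)$ therefore satisfy
\begin{equation}\label{eq:corrected}
 h_{t,0}=c_t\qquad\text{and}\qquad h_{t,L}\le c_t+3\sum_{m=1}^L\eta_m(c_t-y_{t,m-1})^2 .
\end{equation}
Let $\bar h_{t,m}(\omega_{\le m})=\E_{P_t}[h_{t,m}\mid\omega_{\le m}]$. The algorithm defines $P_t$ through the
conditional distributions
\[
 P_t(\omega_m\mid\omega_{<m})\ \propto\ \pi_m(\omega_m)\exp\Bigl(-\eta_m\sum_{s<t}\bar h_{s,m}(\omega_{\le m})\Bigr).
\]

\begin{proof}[Proof of Lemma~\ref{lem:aggregation}]
The analysis of a single node follows \cite{CMS07} and \cite[Appendix~A.2]{LN23}. Fix $m$ and $\omega_{<m}$, and put
$\eta=\eta_m$, $a=F_{t,m-1}(y_{t,m-1})$ and $\Delta=h_{t,m-1}-a$. The number $a$ is determined by $\omega_{<m}$, and
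$|\eta\Delta|\le\sqrt3/8$. By Jensen's inequality and the bound $e^{-z-z^2}\le1-z$ for $z\le1/2$,
\[
 \E_{P_t}\bigl[e^{-\eta\bar h_{t,m}}\bigm|\omega_{<m}\bigr]
 \le e^{-\eta a}\,\E_{P_t}\bigl[e^{-\eta\Delta-\eta^2\Delta^2}\bigm|\omega_{<m}\bigr]
 \le e^{-\eta a}\bigl(1-\eta(\bar h_{t,m-1}-a)\bigr)\le e^{-\eta\bar h_{t,m-1}} .
\]
The left-hand side is the ratio of two consecutive normalizing constants of the algorithm. Multiplying over $t$ gives
\[
 \sum_{\omega_m}\pi_m(\omega_m)\exp\Bigl(-\eta\sum_t\bar h_{t,m}\Bigr)\le\exp\Bigl(-\eta\sum_t\bar h_{t,m-1}\Bigr).
\]
We apply the Donsker--Varadhan inequality with $Q_{\omega_m|\omega_{<m}}$ and average over $\omega_{<m}$. With $K_0=0$ and
$K_m=\KL{Q_{\omega_{\le m}}}{\pi_1\times\dots\times\pi_m}$, the chain rule yields
\[
 \E_Q\sum_t\bar h_{t,m-1}\le\E_Q\sum_t\bar h_{t,m}+\frac{K_m-K_{m-1}}{\eta_m}.
\]
We sum over $m$, and use $\bar h_{t,0}=\E_{P_t}c_t$, $\bar h_{t,L}=h_{t,L}$ and \eqref{eq:corrected}. It remains to bound
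the entropy terms. Conditional independence gives $K_L=R_1+\dots+R_L$. Together with the convexity of the relative entropy,
it also gives $K_m\le R_1+\dots+R_m$ for $m<L$. Since the learning rates are nondecreasing,
\[
 \sum_{m=1}^L\frac{K_m-K_{m-1}}{\eta_m}=\frac{K_L}{\eta_L}+\sum_{m=1}^{L-1}K_m\Bigl(\frac1{\eta_m}-\frac1{\eta_{m+1}}\Bigr)
 \le\sum_{m=1}^L\frac{R_m}{\eta_m}.\qedhere
\]
\end{proof}

\section{Removing the randomization of an estimator}\label{app:tools}
\begin{lemma}\label{lem:derandomize}
Suppose that a randomized estimator based on $n$ points, with centers in the unit ball of $\real^d$, has expected excess
distortion at most $e$ for every distribution on that ball. Then there is a deterministic estimator based on $3n+1$ points
whose expected excess distortion is at most $e+Cdk\log(3n)/n$ for every such distribution.
\end{lemma}
\begin{proof}
Apply the estimator to the first $n$ points, and round its centers to a $1/n$-net of the ball of size at most $(3n)^d$.
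This increases the distortion by at most $4/n$. Given these $n$ points, the output has a known distribution on at most
$(3n)^{dk}$ values. It can be sampled to within $1/n$ in total variation from $J=\lceil\log_2(n(3n)^{dk})\rceil$ fair
bits, at an additional cost of at most $4/n$.

To obtain the bits, divide the next $2n$ points into pairs. Conditionally on which pairs consist of distinct points, the
lexicographic orders within those pairs are independent fair bits. If there are fewer than $J$ such pairs, put all the
centers at the last sample point. Let $\theta$ be the probability that two independent points differ. The last point has
expected distortion at most $4\theta$ and is independent of the pairs, so this case contributes at most
\[
 4\theta\,\mathbb P\{\mathrm{Bin}(n,\theta)<J\}
 =4\sum_{s<J}\frac{s+1}{n+1}\,\mathbb P\{\mathrm{Bin}(n+1,\theta)=s+1\}\le\frac{4J}{n}.\qedhere
\]
\end{proof}

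\end{document}
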